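# A Short Proof that Binary Submodular Constraints Form a Maximal Tractable Class

Claude

*Autonomous unpublished manuscript*

## Abstract

A soft constraint assigns a penalty to each combination of values for some variables, and an infinite penalty forbids that combination. Cohen, Cooper, Jeavons and Krokhin proved that unary and binary submodular constraints over a finite totally ordered domain can be optimized in cubic time, and that adding any other binary constraint makes the problem NP-hard. In this paper we give a short proof of both statements, with infinite penalties allowed. For tractability, we replace their inductive decomposition by two formulas: a discrete Moreau envelope removes the infinite values while preserving submodularity, and a standard telescoping sum then gives a minimum cut problem. For maximality, we give a direct reduction from Maximum Independent Set whose verification rests on a two-by-two table. We also recover their decomposition lemma as a corollary.

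## 1. Introduction

Optimization problems often mix preferences with strict requirements. The soft constraint framework (Bistarelli et al., 1999) treats these uniformly: each constraint is a table of penalties, a forbidden combination has penalty $\infty$, and the aim is to minimize the total.

A basic result in this framework is due to Cohen, Cooper, Jeavons and Krokhin (2004, Theorems 4.7 and 4.8). For any finite set of unary and binary *submodular* functions on a finite totally ordered domain $D$, instances with $n$ variables can be solved in $O(n^3|D|^3)$ time. Moreover, the set of all binary submodular functions becomes NP-hard when any further binary function is added.

When all penalties are finite, a short proof of tractability is well known. The table of a binary submodular function is then a Monge matrix, and it can be rebuilt from one row, one column and its second differences (Rudolf & Woeginger, 1995; Burkard et al., 1996). These differences become edge weights in a minimum cut problem (Ishikawa, 2003; Schlesinger & Flach, 2006). Differences of infinite entries are meaningless, however, and the obvious remedy fails.

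**Example 1.1** On $D=\{1,2,3\}$, let $\phi(x,y)$ be $0$ if $x=y$ and $\infty$ otherwise. This function is submodular. If $\infty$ is replaced by any finite $K>0$, then
$$\phi(1,2)+\phi(2,3)=2K>K=\phi(1,3)+\phi(2,2),$$
and submodularity is lost. By contrast, $K|x-y|$ is submodular. This suggests charging a forbidden pair according to its distance from the permitted pairs. □

Cohen et al. (2004) deal with infinite values by induction on the number of non-zero entries. They normalize the rows and columns in two stages, subtract a carefully chosen block, and use an auxiliary lemma and four cases to show that the remainder is submodular. A separate algorithm carries out this decomposition in cubic time. A later proof of tractability covers all arities (Cohen et al., 2006), but it relies on general submodular function minimization and does not give the cubic bound.

In this paper we instead replace each function $\phi$ by
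$$\phi^K(p)=\min_q\bigl(\phi(q)+K\|p-q\|^2\bigr)$$
for a large finite $K$. A few lines show that this reduces the general case to the finite one. The argument needs no induction, no normalization and no description of where the infinite entries lie.

The formula is the envelope of Moreau (1965), and the fact that minimizing over some variables preserves submodularity is due to Topkis (1978). Finite extensions of submodular functions also have precedents. The closest we know is that of Schrijver (2000, Section 6) for ring families, which passes to the smallest feasible superset of a set and adds a penalty (see also Shanu, 2026). By minimizing over all points we avoid the set encoding, the closure operator, and the need for a feasible point above the given one. Gawrychowski et al. (2015) complete a partial Monge matrix region by region, assuming that the defined entries of each row and column are contiguous. That assumption can fail here. Our contribution on this side is the observation that the envelope, applied to each constraint separately, yields the full cubic time theorem.

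We also simplify the proof of maximality. The original proof simulates exclusive-or with six constraints and four auxiliary variables. A related argument of Kolmogorov and Živný (2013) reduces from either exclusive-or or independent sets, depending on which entries are infinite. We give one reduction for all cases, by placing the non-submodular function on the *vertices* of a graph.

The proofs use just two outside results, stated in Section 2: a cubic time maximum flow algorithm, and the NP-hardness of Maximum Independent Set.

## 2. Definitions

We work in the setting of Cohen et al. (2004). The domain is $D=\{1,\ldots,M\}$ with its usual order. The set $E$ of evaluations consists of $\infty$ together with either the non-negative integers or the non-negative reals.

**Definition 2.1** *A* language *$\Gamma$ is a set of functions $D^k\to E$, of possibly different arities $k$. An instance $\mathcal P$ of* sCSP($\Gamma$) *consists of a finite set $V$ of variables and a finite set $C$ of constraints $\langle\sigma,\phi\rangle$, where $\phi\in\Gamma$ and the* scope *$\sigma$ is a list of variables of the appropriate length. The* evaluation *of an assignment $t:V\to D$ is*
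$$\Phi_{\mathcal P}(t)=\sum_{\langle\sigma,\phi\rangle\in C}\phi(t(\sigma)).$$
*A* solution *is an assignment of least evaluation.*

A scope may repeat a variable. If one of our transformations produces a constraint several times, every copy is counted. Functions are given by tables, and time bounds count arithmetic operations and comparisons.

**Definition 2.2** *In a directed graph with edge weights in $E$ and distinguished vertices $S$ and $T$, a* cut *is a set of vertices containing $S$ but not $T$. Its* weight *is the total weight of the edges leaving it.*

We use the following standard results.

- In a graph with $N$ vertices and finite non-negative weights, a minimum cut and a flow of equal value can be found in $O(N^3)$ time. The flow is integral if the weights are (Goldberg & Tarjan, 1988). Provided that some cut has finite weight, infinite weights can first be replaced by one more than the sum of the finite weights.
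- It is NP-hard to find a largest set of pairwise non-adjacent vertices in an undirected graph (Maximum Independent Set; see Garey & Johnson, 1979).

## 3. Generalized Interval Functions

We first recall the functions that correspond to single edges in a cut problem. The material in this section is from Cohen et al. (2004), with a change of indexing. We need the graph only for finite weights.

**Definition 3.1** *For $a,b\in D$ and $\rho\in E$, the* generalized interval function *of weight $\rho$ is*
$$\eta^\rho_{[a,b]}(x,y)=\begin{cases}\rho&\text{if }x\ge a\text{ and }y\le b,\\0&\text{otherwise.}\end{cases}$$

Every unary function $f$ is a sum of these:
$$f(x)=\sum_{d\in D}\eta^{f(d)}_{[d,d]}(x,x).\tag{1}$$

**Proposition 3.2** *An instance with $n$ variables and $m$ constraints, all given by generalized interval functions of finite weight, can be solved in $O(m+n^3M^3)$ time.*

**Proof:** For each variable $v$, take vertices $v_1,\ldots,v_{M+1}$ and edges $v_{d+1}\to v_d$ of infinite weight, for $d\in D$. Identify all the vertices $v_1$ to form $S$, and all the vertices $v_{M+1}$ to form $T$. For each constraint $\langle\langle v,w\rangle,\eta^\rho_{[a,b]}\rangle$, add an edge $v_a\to w_{b+1}$ of weight $\rho$.

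A cut has finite weight exactly when it meets each list $v_1,\ldots,v_{M+1}$ in an initial segment. Hence the finite cuts are the sets
$$X_t=\{v_d\mid v\in V,\ d\le t(v)\},$$
one for each assignment $t$. The edge $v_a\to w_{b+1}$ leaves $X_t$ exactly when $t(v)\ge a$ and $t(w)\le b$. The weight of $X_t$ is therefore the evaluation of $t$, so a minimum cut gives a solution. There are $n(M-1)+2$ vertices, and the bound follows after merging parallel edges. □

## 4. Submodular Functions

For tuples $p,p'\in D^k$, write $p\wedge p'$ and $p\vee p'$ for the coordinatewise minimum and maximum.

**Definition 4.1** *A function $\phi:D^k\to E$ is* submodular *if, for all $p,p'\in D^k$,*
$$\phi(p\wedge p')+\phi(p\vee p')\le\phi(p)+\phi(p').$$

Adding inequalities shows that a sum of submodular functions, each applied to some of the variables, is submodular. Comparable tuples give equality, so for a binary function the condition is
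$$\phi(a,c)+\phi(b,d)\le\phi(a,d)+\phi(b,c)\qquad\text{whenever }a<b,\ c<d.\tag{2}$$

**Example 4.2** The following functions satisfy (2).

- Any function $f(x)+g(y)$. The two sides are equal.
- The function $(x-y)^2$. The right side exceeds the left by $2(b-a)(d-c)$.
- Any generalized interval function. If it is non-zero at $(a,c)$ or $(b,d)$, then it is non-zero at $(b,c)$. If it is non-zero at both, then it is also non-zero at $(a,d)$. □

The next lemma removes the infinite values.

**Lemma 4.3** *Let $\phi:D^k\to E$ be submodular and not identically $\infty$. Let $K\in E$ be finite and at least as large as every finite value of $\phi$. Define*
$$\phi^K(p)=\min_{q\in D^k}F(p,q),\qquad\text{where}\quad F(p,q)=\phi(q)+K\sum_{i=1}^k(p_i-q_i)^2.$$
*Then $\phi^K$ is finite-valued and submodular. It equals $\phi$ wherever $\phi$ is finite, and is at least $K$ elsewhere.*

**Proof:** Any $q$ with $\phi(q)<\infty$ shows that the minimum is finite. The last assertion holds because $F(p,p)=\phi(p)$, while $F(p,q)\ge K$ for all $q\ne p$.

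By Example 4.2, $F$ is a sum of submodular functions, so it is submodular on $D^{2k}$. If $q$ and $q'$ attain the minima for $p$ and $p'$, then
$$\begin{aligned}\phi^K(p\wedge p')+\phi^K(p\vee p')&\le F(p\wedge p',q\wedge q')+F(p\vee p',q\vee q')\\&\le F(p,q)+F(p',q')=\phi^K(p)+\phi^K(p').\end{aligned}$$
□

For $k=2$, the table of $\phi^K$ is obtained in $O(M^3)$ time by minimizing first over $q_1$ and then over $q_2$. Each of these two passes computes $M^2$ minima of $M$ numbers.

**Example 4.4** Rows or columns that are entirely infinite need no special treatment:
$$\phi=\begin{pmatrix}0&\infty&\infty\\\infty&\infty&\infty\\5&\infty&1\end{pmatrix}\qquad\text{gives}\qquad\phi^6=\begin{pmatrix}0&6&24\\6&12&7\\5&7&1\end{pmatrix}.$$
□

We can now use the classical identity for Monge matrices (see Burkard et al., 1996).

**Lemma 4.5** *If $\phi$ is a finite-valued binary submodular function, then $\phi(x,y)+\phi(1,M)$ is a sum of $O(M^2)$ generalized interval functions of finite weight, with arguments among $x$ and $y$. They can be found in $O(M^2)$ time.*

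**Proof:** For $2\le a\le M$ and $1\le b<M$, put
$$\rho(a,b)=\bigl(\phi(a,b)-\phi(a-1,b)\bigr)-\bigl(\phi(a,b+1)-\phi(a-1,b+1)\bigr).$$
This is non-negative by (2). Its sum over $2\le a\le x$ and $y\le b<M$ telescopes to $\phi(x,y)-\phi(1,y)-\phi(x,M)+\phi(1,M)$. Hence
$$\phi(x,y)+\phi(1,M)=\phi(x,M)+\phi(1,y)+\sum_{a=2}^M\sum_{b=1}^{M-1}\eta^{\rho(a,b)}_{[a,b]}(x,y).$$
Now expand the two unary terms using (1). □

**Theorem 4.6** *An instance with $n$ variables and $m$ unary or binary submodular constraints, possibly taking infinite values, can be solved in $O(m|D|^2+n^3|D|^3)$ time. In particular, for any fixed finite language $\Gamma$ of such functions,* sCSP($\Gamma$) *can be solved in $O(n^3|D|^3)$ time.*

**Proof:** Regard a unary constraint on $v$ as a binary constraint on $\langle v,v\rangle$ that ignores its second argument. Add together constraints with the same scope. This takes $O(mM^2+n^2)$ time and leaves at most $n^2$ constraints. If one of them is identically $\infty$, then every assignment is a solution.

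Otherwise, let $K$ be one more than the sum of the largest finite values of the constraints. Replace each $\phi$ by $\phi^K$, in $O(n^2M^3)$ time overall. By Lemma 4.3, an assignment of finite evaluation keeps that evaluation, which is less than $K$. Every other assignment now has evaluation at least $K$. Hence any solution to the new instance is a solution to the original one.

Lemma 4.5 turns the new instance into $O(n^2M^2)$ generalized interval constraints of finite weight, adding the same finite constant to every evaluation. Proposition 3.2 then gives the first bound. The second follows because $m\le|\Gamma|n^2$. □

The values of $\phi^K$ are at most $2KM^2$, and they are integers when the penalties are. With integer penalties, the algorithm is therefore also polynomial in the bit length of the input.

We now turn to maximality. The truncated values $\lambda$ and $\mu$ below are borrowed from the proof of Cohen et al. (2004).

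**Theorem 4.7** *Let $\Gamma$ be the set of all binary submodular functions on $D$. If $\psi:D^2\to E$ is not in $\Gamma$, then* sCSP($\Gamma\cup\{\psi\}$) *is NP-hard.*

**Proof:** Choose $a<b$ and $c<d$ for which $\psi$ violates (2). Then $\alpha=\psi(a,d)$ and $\beta=\psi(b,c)$ are finite. Let $\lambda=\psi(a,c)$ and $\mu=\psi(b,d)$, except that an infinite value is replaced by $\alpha+\beta+1$. Put
$$L=\alpha+\lambda+\mu,\qquad\epsilon=\lambda+\mu-\alpha-\beta>0.$$
Define $\theta(x,y)=f(x)+g(y)$, where $f(a)=\mu$, $f(b)=g(c)=\alpha$, $g(d)=\lambda$, and all other values of $f$ and $g$ are infinite. Then $\psi+\theta$ is infinite outside the following table:

| $\psi+\theta$ | $c$ | $d$ |
|---|---|---|
| $a$ | at least $L$ | $L$ |
| $b$ | $L-\epsilon$ | at least $L$ |

Given a graph on the vertices $1,\ldots,N$, take variables $x_i,y_i$ for each vertex $i$, and impose both $\psi$ and $\theta$ on $\langle x_i,y_i\rangle$. For each edge $\{i,j\}$ with $i<j$, impose $\eta^\infty_{[b,c]}$ on $\langle x_i,y_j\rangle$. Both $\theta$ and $\eta^\infty_{[b,c]}$ belong to $\Gamma$, by Example 4.2.

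If $I$ is an independent set, then assigning $(b,c)$ to the vertices in $I$ and $(a,d)$ to the rest gives evaluation $NL-\epsilon|I|$. Conversely, in any assignment of finite evaluation, the vertices assigned $(b,c)$ form an independent set $I$, and the evaluation is at least $NL-\epsilon|I|$. Hence in any solution these vertices form a maximum independent set. □

## 5. Applications

The proof of the main result is now complete. In this section we draw two further consequences from the same constructions.

The first is the exact decomposition of Cohen et al. (2004, Lemma 4.5), which has no additive constant and allows infinite weights.

**Corollary 5.1** *A function $\phi:D^2\to E$ is submodular if and only if $\phi(x,y)$ is a sum of generalized interval functions with arguments among $x$ and $y$. Such a sum can be found in $O(M^3)$ time.*

**Proof:** Every such sum is submodular, by Example 4.2. Conversely, let $\phi$ be submodular. If it is identically $\infty$, then it equals $\eta^\infty_{[1,M]}$. Otherwise let $B$ be its largest finite value, and put $K=4M^2B+1$ and $\kappa=\min\phi^K$.

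Lemma 4.5 and the proof of Proposition 3.2 give a graph on $2M$ vertices in which the cut $X_t$ has weight $\phi^K(t)+\phi^K(1,M)$, for each assignment $t$ to $x,y$. Compute a maximum flow, which has value $\kappa+\phi^K(1,M)$. Give each ordered pair of vertices its residual weight: its original weight (zero if there is no edge) minus the net flow along it. These weights are non-negative. The net flow out of every cut equals the value of the flow, so $X_t$ has residual weight $\phi^K(t)-\kappa$.

Edges out of $T$ or into $S$ leave no cut. Every other edge has the form $v_a\to w_{b+1}$, with $v,w\in\{x,y\}$ and $a,b\in D$, and so represents a generalized interval function. Including the constant function $\eta^\kappa_{[1,M]}$, we have written $\phi^K$ as a sum of at most $4M^2$ such functions.

Finally, raise every weight greater than $B$ to $\infty$. Where $\phi$ is finite, the sum was at most $B$, so all the raised terms vanish there. Where $\phi$ is infinite, the sum exceeded $4M^2B$, so some raised term is non-zero there. The new sum therefore equals $\phi$. Each step takes $O(M^3)$ time. □

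The second consequence is that maximality does not depend on having infinite penalties available.

**Corollary 5.2** *For every non-submodular $\psi:D^2\to E$, there are finite-valued binary submodular functions $\theta$ and $\eta$ such that* sCSP($\{\psi,\theta,\eta\}$) *is NP-hard.*

**Proof:** In the proof of Theorem 4.7, replace the infinite values of $f$ and $g$ by $L$, and use $\eta=\eta^\epsilon_{[b,c]}$ on the edges. Independent sets give the same evaluations as before. Given any assignment, let $I$ be the set of vertices assigned $(b,c)$, and let $e$ be the number of edges within $I$. The evaluation is at least $NL-\epsilon(|I|-e)$, and deleting one end of each such edge leaves an independent set of size at least $|I|-e$. Applied to a solution, this yields a maximum independent set. □

## 6. Conclusion

We have proved the tractability and maximality theorems of Cohen et al. (2004) with their original hypotheses and time bound. For tractability, the difficulty caused by infinite penalties is confined to Lemma 4.3, which needs one application of the submodular inequality. For maximality, it is enough to place the extra function on disjoint pairs of variables.

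Lemma 4.3 holds for every arity and leaves scopes unchanged, so it may help to extend other algorithms from finite to infinite penalties. The reduction to minimum cut given here is specific to unary and binary constraints.
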